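# WEAK TANGENT CONES AND POLYNOMIAL CONSTRAINTS IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of constraints is regular at a point if every objective that is Fréchet differentiable and locally minimized there has Kuhn–Tucker multipliers. For each $m$ and $d$ we determine the real Banach spaces in which every regular system of $m$ polynomial inequalities of degree at most $d$ satisfies Guignard's constraint qualification. We do the same for the weak form of the qualification.

Two quadratic inequalities, or one quartic, can be regular and violate the weak form in every nonreflexive space. One quintic does the same for the weak\* form, taken with norm closed convex hulls, in every nonreflexive dual space. This answers two questions of Borwein. Finally, in a separable space, every closed cone lying in a closed subspace of infinite codimension is the tangent cone of three quadratic inequalities.

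**1. Introduction.** Let $g_1,\dots,g_m$ be continuous polynomials on a real Banach space $X$, and consider the program

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m.$$

Call the constraints *regular* at a feasible point $\bar x$ if Kuhn–Tucker multipliers exist for every $f$ which is Fréchet differentiable at $\bar x$ and has a local constrained minimum there. A constraint qualification is *necessary* if regularity implies it.

Guignard's qualification [11] asks that the closed convex hull of the tangent cone contain the linearized cone. Gould and Tolle [8] proved that it is necessary in $\mathbb R^n$. In reflexive spaces necessity holds once tangents are taken as weak limits; see [9], [1] and Borwein [4, Thm. 6]. The underlying polarity between weak tangents and Fréchet normals is now standard [13, §1.1.2].

Borwein [4, §5] suggested that this polarity might characterize reflexivity, and left open whether the weak\* qualification is necessary in a dual space. The later work known to us concerns sufficient qualifications, as in [3], or convexity and global optimality for quadratic constraints in Hilbert space, as in [2], [5].

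The sets which separate the various cones in [4, Ex. 2] are specially built sequences. One might therefore hope that simple algebraic constraints require neither reflexivity nor weak limits. This paper determines exactly how far that is true. For $m$ inequalities of degree at most $d$, Theorem 1 shows that each qualification is necessary in precisely the following spaces.

| $(m,d)$ | Guignard's qualification | weak qualification |
|---|---|---|
| $d=1$, or $m=1$ and $d\le3$ | all spaces | all spaces |
| $(2,2)$ or $(1,4)$ | reflexive spaces on which all polynomials of degree $\le d$ are weakly sequentially continuous | reflexive spaces |
| all other pairs | finite dimensional spaces | reflexive spaces |

Thus for two quadratic inequalities the Gould–Tolle theorem is true in $l_3$ and false in $l_2$. Section 5 answers the weak\* question in the negative. Section 6 shows that, in a separable space, three quadratic inequalities reproduce the tangent cone of any set lying in a closed subspace of infinite codimension.

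**2. Preliminaries.** As in [4], $X'$ is the dual of $X$, and $s,\sigma,\sigma^*$ denote the norm, weak and weak\* topologies. The cone $C^-$ consists of the functionals which are nonpositive on $C$. All polynomials are continuous. A quadratic form and its symmetric bilinear form are denoted by the same letter.

Our questions are local, so we take $\bar x=0$ and discard inactive constraints.

DEFINITION 1. A *system of type* $(m,d)$ consists of at most $m$ polynomials $g_i$ of degree at most $d$ with $g_i(0)=0$. Its feasible set and linearized cone are

$$A=\{x: g_i(x)\le0\text{ for all } i\},\qquad K=\{h: g_i'(0)h\le 0\text{ for all } i\}.$$

DEFINITION 2 [4]. Let $0\in S\subset X$. A vector $h$ belongs to $T_\tau(S)$ if there are $t_n>0$ and $h_n$ with $t_n\to0$, $t_nh_n\in S$ and $h_n\to h$ in the topology $\tau$. The norm closed convex hull of $T_\tau(S)$ is $P_\tau(S)$.

The cone $T_s(S)$ is norm closed. We also use the Fréchet normal cone

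$$N(S)=\{\psi\in X':\ \psi(x)\le o(\|x\|)\text{ as }x\to0\text{ in }S\}.$$

DEFINITION 3. A system satisfies $CQ_\tau$ if $K\subset P_\tau(A)$. We say that $CQ_\tau$ is *necessary for type* $(m,d)$ in $X$ if every regular system of that type on $X$ satisfies it.

Here $CQ_s$ is Guignard's qualification. In general $CQ_\tau$ is the hypothesis $H(X,\tau,s)$ of [4], whose closedness requirements are automatic for finitely many inequalities. Clearly $CQ_s$ implies $CQ_\sigma$ and, in a dual space, $CQ_{\sigma^*}$.

The first proposition is known [1], [4], [8]. We include the short proof.

PROPOSITION 1. (i) *A system is regular if and only if $N(A)\subset K^-$.*

(ii) *One has $P_s(A)\subset P_\sigma(A)\subset K$ and $N(A)\subset P_\sigma(A)^-$.*

(iii) *A regular system satisfies $CQ_\sigma$ if $X$ is reflexive. It satisfies $CQ_s$ if $X$ is finite dimensional or $A$ is a cone.*

*Proof.* (i) If $f$ has a local minimum over $A$ at $0$, then $-f'(0)\in N(A)$. Conversely, if $\psi\in N(A)$, the function $-\psi+\max(\psi,0)1_A$ has derivative $-\psi$ at $0$ and is minimized over $A$ there. By Farkas' lemma, $K^-$ consists of the nonnegative combinations of the $g_i'(0)$.

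(ii) This follows from the definitions, because weakly convergent sequences are bounded.

(iii) If $\psi\notin N(A)$, there are $\varepsilon>0$, unit vectors $h_n$ and positive $t_n\to0$ with $t_nh_n\in A$ and $\psi(h_n)\ge\varepsilon$. If $A$ is a cone, each $h_n$ lies in $T_s(A)$. In the other cases a subsequence converges in the relevant topology $\tau$. Hence $\psi\notin P_\tau(A)^-$. So $P_\tau(A)^-\subset N(A)\subset K^-$, and the bipolar theorem applies. $\square$

PROPOSITION 2. *Let $\rho:X\to X_0$ be a bounded linear surjection which is $\tau$-$\tau$ continuous. If a system $(g_i)$ on $X_0$ is regular and violates $CQ_\tau$, the same holds for $(g_i\circ\rho)$.*

*Proof.* With the obvious notation, $A=\rho^{-1}(A_0)$, $\rho(K)=K_0$ and $\rho(P_\tau(A))\subset P_\tau(A_0)$. So $CQ_\tau$ fails.

Any $\psi\in N(A)$ vanishes on $\ker\rho\subset A$, and hence $\psi=\psi_0\circ\rho$. By the open mapping theorem there is a constant $c$ such that each $y\in A_0$ has a preimage of norm at most $c\|y\|$. Thus $\psi_0\in N(A_0)\subset K_0^-$, and $\psi\in K^-$. $\square$

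We use four classical facts. The first three are in [7], and the last is due to Lindenstrauss [12].

(F1) Every nonreflexive Banach space has a separable nonreflexive closed subspace.

(F2) If $E$ is a separable Banach space, every weak\* sequentially continuous linear functional on $E'$ belongs to $E$.

(F3) (Markushevich) Let $E$ be separable and infinite dimensional, and let the subspace $Z\subset E'$ separate the points of $E$. There is a biorthogonal sequence $(e_n,z_n)$ in $E\times Z$ such that the $e_n$ span a dense subspace of $E$ and the $z_n$ separate its points.

(F4) Every separable subspace of a reflexive space lies in a separable complemented subspace.

**3. Cases in which strong tangents suffice.** We twice use the fact that a convex cone containing a nonempty, symmetric, relatively open subset of a subspace contains that subspace.

PROPOSITION 3. *Let $g=p_1+\dots+p_d$, with $p_j$ homogeneous of degree $j$. Suppose that the single constraint $g\le0$ is regular and violates $CQ_s$. Then $p_1=p_2=0$, $N(A)=\{0\}$, and $g$ is not homogeneous. In particular $d\ge4$. Moreover, for each $\phi\in P_s(A)^-$,*

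$$p_3(h)\ge0\quad\text{whenever}\quad\phi(h)>0.\tag{1}$$

*Proof.* If $p_j$ is the first nonzero part of $g$, then $\{p_j<0\}\subset T_s(A)$. For $j=1$ this set is dense in $K$. Hence $p_1=0$, $K=X$ and $N(A)=\{0\}$.

The set $\{p_2<0\}$ is open and symmetric, so it must be empty. Thus $0\le p_2(x)\le O(\|x\|^3)$ as $x\to0$ in $A$. For fixed $v$, the Cauchy–Schwarz inequality gives $p_2(v,x)=O(\|x\|^{3/2})$ on $A$. So $p_2(v,\cdot)\in N(A)$ for every $v$, and $p_2=0$.

Now $\{p_3<0\}\subset T_s(A)$, which gives (1). If $g$ were homogeneous, $A$ would be a cone, contrary to Proposition 1(iii). $\square$

PROPOSITION 4. *Suppose that $X$ is reflexive and that all polynomials of degree at most four on $X$ are weakly sequentially continuous. Then $CQ_s$ is necessary for type $(1,4)$.*

*Proof.* Otherwise there is a regular constraint $g=p_3+p_4$ with a nonzero $\phi\in P_s(A)^-$. Since $P_\sigma(A)=X$, some $h\in T_\sigma(A)$ has $\phi(h)>0$. Take $t_n,h_n$ as in Definition 2. By (1), for large $n$,

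$$0\le p_3(h_n)\le -t_np_4(h_n).$$

Weak sequential continuity gives $p_3(h)=0$ and $p_4(h)\le0$. The ray through $h$ is therefore feasible, so $h\in T_s(A)$. This contradicts $\phi(h)>0$. $\square$

PROPOSITION 5. *Suppose that $X$ is reflexive and that all quadratic forms on $X$ are weakly sequentially continuous. Then $CQ_s$ is necessary for type $(2,2)$.*

*Proof.* Let $g_i=l_i+Q_i$, $i=1,2$, be a regular system, with $l_i$ linear and $Q_i$ a quadratic form. Since $K=P_\sigma(A)$, it suffices to prove either $K\subset P_s(A)$ or $T_\sigma(A)\subset P_s(A)$.

If $l_1=l_2=0$, then $A$ is a cone. If $\{l_1<0,\ l_2<0\}$ is nonempty, it lies in $T_s(A)$ and is dense in $K$. After renumbering and positive rescaling, the remaining cases have $l_1=l\ne0$ and either $l_2=0$ or $l_2=-l$. Fix $h\in T_\sigma(A)$, with $t_n,h_n$ as in Definition 2.

(i) *The case $l_2=0$.* Here $Q_2(h_n)\le0$. If $l(h_n)<0$, then $h_n\in T_s(A)$. If this happens infinitely often, $h$ lies in the weakly closed set $P_s(A)$.

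Otherwise $Q_1(h_n)\le -l(h_n)/t_n\le0$ for large $n$. Then $l(h)$, $Q_1(h)$ and $Q_2(h)$ are all nonpositive, and the ray through $h$ is feasible.

(ii) *The case $l_2=-l$.* Now $K=\ker l$, and feasibility means

$$Q_2(x)\le l(x)\le -Q_1(x).\tag{2}$$

Put $S=Q_1+Q_2=g_1+g_2$ and choose $e$ with $l(e)=1$. For $y\in K$ the implicit function theorem gives a curve

$$x_y(t)=ty+\zeta(t)e,\qquad \zeta(t)=-t^2Q_1(y)+O(t^3),$$

on which $g_1=0$. A point of this curve is feasible exactly when $S\le0$ there. Hence $\{y\in K:S(y)<0\}\subset T_s(A)$. If this set is nonempty, then $K\subset P_s(A)$. We may therefore assume that $S\ge0$ on $K$.

As $x\to0$ in $A$, (2) gives $l(x)=O(\|x\|^2)$ and $S(x)\le0$. Hence

$$0\le S(x-l(x)e)\le O(\|x\|^3).$$

For $v\in K$, the Cauchy–Schwarz inequality on $K$ yields $S(v,x)=O(\|x\|^{3/2})$ on $A$. Thus $S(v,\cdot)\in N(A)\subset K^-$, and so $S(v)=0$. As $S$ vanishes on $\ker l$, we can write $S=l\phi$ with $\phi\in X'$.

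If $Q_1(h)=0$, then $Q_2(h)=0$ and the ray through $h$ is feasible. Otherwise (2) and weak sequential continuity give $l(h_n)/t_n\to-Q_1(h)\ne0$. Since $l(h_n)\phi(h_n)\le0$, it follows that $Q_1(h)\phi(h)\ge0$.

If $\phi$ does not vanish on $K$, then $h$ is a norm limit of vectors $y\in K$ with $Q_1(y)\phi(y)>0$. These lie in $T_s(A)$, because

$$S(x_y(t))=-t^3Q_1(y)\phi(y)+O(t^4).$$

If $\phi$ vanishes on $K$, then $S=cl^2$. Here $c\le0$, since $S(h_n)\le0$ and $l(h_n)\ne0$ for large $n$. So the curve $x_h$ is feasible. In both cases $h\in T_s(A)$. $\square$

**4. Regular systems which violate the qualification.** The feasible sets constructed below have two parts. A large part lies in a half-space $\{\phi\le0\}$ and supplies many tangents. A thin part enters $\{\phi>0\}$. It affects the Fréchet normals but contributes no tangent with $\phi>0$.

DEFINITION 4. Let $\tau$ be $s$ or $\sigma$, and let $W$ be a Banach space. Let $\phi\in W'$, let $R\neq0$ be a positive semidefinite quadratic form on $W$, and let $p$ be a polynomial with no terms of degree less than four. Put

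$$U=\{y\in W:\ \phi(y)>0,\ \ \phi(y)R(y)\le p(y)\}.$$

The triple $(\phi,R,p)$ is a *$\tau$-horn* if

(a) $U$ contains a sequence $t_nv_n$ with $t_n\to0$, $(v_n)$ bounded and $\phi(v_n)=1$;

(b) $\phi$ vanishes on $T_\tau(U\cup\{0\})$.

PROPOSITION 6. *Let $(\phi,R,p)$ be a $\tau$-horn. Each of the following systems is regular and violates $CQ_\tau$.*

(i) *On $W$, the single constraint $\phi R-p\le0$.*

(ii) *On $W\times\mathbb R$, provided $p=\phi^2C$ for a polynomial $C$, the constraints*

$$R(y)\le z\phi(y),\qquad z\le C(y).$$

(iii) *On $W\times\mathbb R^2$, provided also $C=B-\phi V$ for quadratic forms $B,V$, the constraints*

$$R(y)\le z\phi(y),\qquad z\le B(y)-w\phi(y),\qquad V(y)\le w.$$

*Proof.* Note that $C$ has no terms of degree less than two. The linearized cones are thus $W$, $\{z\le0\}$ and $\{z\le0\le w\}$. In each case a feasible point with $\phi(y)>0$ has $y\in U$. By (b), $\phi(y)\le0$ on $P_\tau(A)$. So $CQ_\tau$ fails.

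Let $\psi\in N(A)$, and let $\psi_0$ be its restriction to $W$. The points $t_nv_n$ become feasible when completed, as needed, by $z=C(t_nv_n)$ and $w=V(t_nv_n)$. These coordinates are $O(t_n^2)$. Therefore

$$\limsup\psi_0(v_n)\le0.\tag{3}$$

In case (i), the set $\{\phi<0,\ R>0\}$ lies in $T_s(A)$ and is dense in $\{\phi\le0\}$. So $\psi=c\phi$ with $c\ge0$, and (3) gives $c=0$.

In case (ii), fix $y\in W$ and $z<0$. Choose $\lambda>0$ with $R(y)<z(\phi(y)-\lambda)$, and put $y_n=y-\lambda v_n$. From $t_n^3R(v_n)\le p(t_nv_n)=O(t_n^4)$ we get $R(v_n)\to0$. As $R^{1/2}$ is a seminorm, $R(y_n)\to R(y)$. Hence $R(y_n)<z\phi(y_n)$ for large $n$.

For such $n$, all small positive multiples of $(y_n,z)$ are feasible: the first constraint is homogeneous, and the second has derivative $z<0$ in this direction. Thus $\psi(y,z)\le\lambda\psi_0(v_n)$, and (3) gives $\psi(y,z)\le0$. By continuity $\psi\in K^-$.

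In case (iii), apply the same argument to $(y_n,z,w)$ with a fixed $w>0$. $\square$

PROPOSITION 7. *Every nonreflexive space $W$ has a $\sigma$-horn with $p=\phi^4$.*

*Proof.* We first find a separable, norm closed subspace $F\subset W'$ which is not weak\* closed. By (F1), $W'$ has a separable nonreflexive closed subspace $F_0$. If $F_0$ is not weak\* closed, take $F=F_0$. Otherwise $F_0$ is the dual of a nonreflexive quotient of $W$. In that case take for $F$ the kernel of a bounded functional on $F_0$ which is not weak\* continuous.

Choose $\phi$ in the weak\* closure of $F$ with $\delta=\operatorname{dist}(\phi,F)>0$. Let $(\psi_i)$ be dense in the unit ball of $F$, and put $R=\sum2^{-i}\psi_i^2$. Then $U=\{\phi>0,\ R\le\phi^3\}$.

By the Hahn–Banach theorem, the restriction of $\phi$ to $\bigcap_{i\le n}\ker\psi_i$ has norm at least $\delta$. This subspace therefore contains $v_n$ with $\phi(v_n)=1$ and $\|v_n\|\le2/\delta$. Then $R(v_n)\to0$, and (a) holds with $t_n=R(v_n)+1/n$.

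For (b), suppose that $r_nh_n\in U$, $0<r_n\to0$ and $h_n\to h$ weakly. Then $R(h_n)\le r_n\phi(h_n)^3\to0$, so $\psi_i(h)=0$ for all $i$. The weak\* closure of $F$ thus annihilates $h$, and $\phi(h)=0$. $\square$

PROPOSITION 8. *Let $W$ be separable. Suppose there are a homogeneous polynomial $S$ of degree $j$, $2\le j\le4$, and a weakly null sequence $(u_n)$ with*

$$\liminf S(u_n)>0.\tag{4}$$

*Then $W$ has an $s$-horn with $p$ of degree four. If $j=2$, one can take $p=\phi^2C$ with $C$ a quadratic form.*

*Proof.* Choose $\phi$ and $e$ with $\phi(e)=1$, and let $\pi y=y-\phi(y)e$. Then $\|\pi u_n-u_n\|\to0$, and $S$ is uniformly continuous on bounded sets. After rescaling $S$ and dropping finitely many terms, we may assume that $\phi(u_n)=0$ and $S(u_n)\ge2$.

Let $(\psi_i)$ be a bounded sequence of functionals separating the points of $W$. Put

$$R(y)=\sum 2^{-i}\psi_i(\pi y)^2,\qquad p(y)=\phi(y)^{4-j}S(\pi y)-\phi(y)^4.$$

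For $v_n=e+u_n$ we have $p(v_n)\ge1$, and $R(v_n)\to0$ by dominated convergence. So (a) holds with $t_n=R(v_n)+1/n$.

Suppose that $r_nh_n\in U$, $0<r_n\to0$, $h_n\to h$ in norm and $\phi(h)>0$. From $0\le\phi(h_n)R(h_n)\le r_np(h_n)$ we get $R(h)=0$ and $p(h)\ge0$. But $R(h)=0$ means $\pi h=0$, so that $p(h)=-\phi(h)^4<0$. This contradiction proves (b). $\square$

The third horn realizes a version of the set in [4, Ex. 2(a)] by a polynomial.

PROPOSITION 9. *Every separable infinite dimensional space $W$ has an $s$-horn with $p=\phi^2(B-\phi V)$, where $B$ and $V$ are quadratic forms.*

*Proof.* Choose $\phi$ and $e$ with $\phi(e)=1$. By (F3) there is a biorthogonal sequence $(u_n,\psi_n)$ for $\ker\phi$ such that $\|u_n\|=1$ and the $\psi_n$ separate the points of $\ker\phi$. Extend $\psi_n$ by $\psi_n(e)=0$. Choose $\lambda_n$ strictly decreasing to $0$ with $\sum\lambda_n\|\psi_n\|^2<\infty$, and put $l=\sum\lambda_n\psi_n$. Define

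$$G=\sum\lambda_n(\lambda_n-\phi)^2\psi_n^2+(l-\phi^2)^2.$$

Then $G=R-\phi B+\phi^2V$, where

$$R=\sum\lambda_n^3\psi_n^2+l^2,\qquad B=2\sum\lambda_n^2\psi_n^2+2\phi l,\qquad V=\sum\lambda_n\psi_n^2+\phi^2.$$

With $p=\phi^2(B-\phi V)$ we have $\phi R-p=\phi G$. Hence $U=\{\phi>0,\ G=0\}$.

If $y\in U$, then $l(y)=\phi(y)^2>0$, so $\psi_n(y)\ne0$ for some $n$. This forces $\phi(y)=\lambda_n$ and $\psi_k(y)=0$ for $k\ne n$. The equation $l=\phi^2$ then gives $\psi_n(y)=\lambda_n$. Conversely, these values make $G$ vanish. Therefore

$$U=\{\lambda_n(e+u_n):n\ge1\},$$

and (a) holds. A norm cluster point of $(u_n)$ would be a unit vector of $\ker\phi$ annihilated by every $\psi_k$, which is impossible. So $T_s(U\cup\{0\})=\{0\}$. $\square$

THEOREM 1. *Let $X$ be a real Banach space and let $m,d\ge1$.*

(i) *If $d=1$, or if $m=1$ and $d\le3$, then $CQ_s$ and $CQ_\sigma$ are necessary for type $(m,d)$.*

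(ii) *For every pair not covered by* (i), *$CQ_\sigma$ is necessary for type $(m,d)$ if and only if $X$ is reflexive.*

(iii) *If $(m,d)$ is $(2,2)$ or $(1,4)$, then $CQ_s$ is necessary for type $(m,d)$ if and only if $X$ is reflexive and every polynomial of degree at most $d$ on $X$ is weakly sequentially continuous.*

(iv) *For every pair not covered by* (i) *or* (iii), *$CQ_s$ is necessary for type $(m,d)$ if and only if $X$ is finite dimensional.*

*Proof.* To apply parts (i), (ii), (iii) of Proposition 6 in $X$, we take for $W$ a closed subspace of codimension $0$, $1$, $2$ respectively.

(i) If $d=1$, then $A=K$. The other case is Proposition 3.

(ii) Proposition 1 covers reflexive $X$. If $X$ is not reflexive, Propositions 6 and 7 give counterexamples of types $(1,4)$ and $(2,2)$. Every type under consideration includes one of these.

(iii) The condition is sufficient by Propositions 4 and 5. If $X$ is not reflexive, the examples in (ii) also violate $CQ_s$.

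Suppose then that $X$ is reflexive and that $q(x+u_n)\not\to q(x)$, where $(u_n)$ is weakly null and $\deg q\le d$. Some homogeneous part $S$ of $u\mapsto q(x+u)-q(x)$, of degree between $2$ and $d$, does not tend to zero along $(u_n)$. Passing to a subsequence and changing sign if necessary, we obtain (4).

By (F4) and Proposition 2, we may replace $X$ by a separable complemented subspace containing the $u_n$. Condition (4) passes to closed hyperplanes, as in the proof of Proposition 8. Propositions 6 and 8 now give the required counterexample.

(iv) Proposition 1 covers finite dimensional $X$, and (ii) covers nonreflexive $X$. In the remaining case, (F4) and Proposition 2 let us assume that $X$ is separable and infinite dimensional. Propositions 6 and 9 give counterexamples of types $(1,5)$, $(2,3)$ and $(3,2)$. Every type under consideration includes one of these. $\square$

COROLLARY 1. *In $l_p$, $1\le p<\infty$, Guignard's qualification is necessary for two quadratic inequalities exactly when $p>2$, and for one quartic inequality exactly when $p>4$.*

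*Proof.* Polynomials on $l_p$ of degree less than $p$ are weakly sequentially continuous [14]. For $1<p\le d$ the polynomial $\sum x_n^d$ is not, and $l_1$ is not reflexive. $\square$

COROLLARY 2. *$X$ is reflexive if and only if $P_\sigma(A)^-\subset N(A)$ for every system of type $(2,2)$.*

*Proof.* The inclusion was established for reflexive $X$ in the proof of Proposition 1. Wherever it holds, regularity implies $CQ_\sigma$. Apply Theorem 1(ii). $\square$

Up to sign, this inclusion is relation (13) of [4], so Borwein's suggestion is correct. For arbitrary sets $A$ the converse is easier and may well be known. The point here is that two quadratic inequalities suffice.

*Example.* On the Hilbert space $L_2[0,1]\times\mathbb R^2$, with points $(u,r,z)$, let $\xi(t)=\int_0^tu$. Consider

$$\int_0^1\xi^2\le zr,\qquad z+r^2\le\int_0^1u^2.$$

The proof of Proposition 8 applies with $\phi=r$, $R=\int\xi^2$, $S=\int u^2$ and $u_n=2\sin n\pi t$. (Such oscillating controls are the classical device of L. C. Young.) By Proposition 6(ii), every Fréchet differentiable objective minimized at the origin has Kuhn–Tucker multipliers. Nevertheless all strong tangents have $r\le0$, while $K=\{z\le0\}$.

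**5. On the necessity of the weak\* qualification.** The systems above need not violate $CQ_{\sigma^*}$, because their large part can acquire new weak\* tangents. We replace that part by a union of lines.

THEOREM 2. *Let $X=E'$, where $E$ is a Banach space.*

(i) *If $X$ is not reflexive, there is a regular system of type $(1,5)$, with $g'(0)=0$, which violates $CQ_{\sigma^*}$. Hence for $d\ge5$ and any $m\ge1$, $CQ_{\sigma^*}$ is necessary for type $(m,d)$ if and only if $X$ is reflexive.*

(ii) *If $E$ is separable, $CQ_{\sigma^*}$ is necessary for type $(1,4)$.*

*Proof.* (i) The second assertion follows from the first and Proposition 1. Restriction to a closed subspace $E_0\subset E$ is a weak\* continuous surjection of $E'$ onto $E_0'$. By (F1) and Proposition 2, we may assume that $E$ is separable.

Choose $\phi\in X'\setminus E$. By (F2) there is a weak\* null sequence $(w_n)$ with $\phi(w_n)=1$. The subspace $\ker\phi$ separates the points of $E$, since no nonzero multiple of $\phi$ lies in $E$. By (F3) there are biorthogonal sequences $\psi_n\in E$ and $u_n\in\ker\phi$ such that the $\psi_n$ separate the points of $X$ and the $u_n$ separate those of $E$. Scale them so that $\|\psi_n\|\le2^{-n}$, and put

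$$G=\sum_{i<j}\psi_i^2\psi_j^2,\qquad q=\phi\,(\psi_1^4-\psi_2^4),\qquad g=G-q.$$

Let $h\in T_{\sigma^*}(A)$, with $t_n,h_n$ as in Definition 2. Then $G(h_n)\le t_nq(h_n)\to0$. Hence $\psi_i(h)\psi_j(h)=0$ for $i\ne j$, and $h$ is a multiple of some $u_k$. So $P_{\sigma^*}(A)\subset\ker\phi$, whereas $K=X$.

To prove regularity, let $\psi\in N(A)$. The lines $\mathbb Ru_k$ are feasible, so $\psi(u_k)=0$ for all $k$. Let $(y_n)$ be weak\* null with $\phi(y_n)=1$. For each of the two sequences

$$v_n=u_1+y_n,\qquad v_n=u_2-y_n,$$

we have $q(v_n)\to1$, and $G(v_n)\to0$ by dominated convergence. Thus $t_nv_n\in A$ for large $n$, where $t_n=2G(v_n)+1/n$. It follows that $\limsup\psi(\pm y_n)\le0$ for both signs, so $\psi(y_n)\to0$.

In particular $\psi(w_n)\to0$. Given any weak\* null sequence $(x_n)$, take $y_n=x_n+(1-\phi(x_n))w_n$ to conclude that $\psi(x_n)\to0$. By (F2), $\psi\in E$. Since $\psi$ annihilates every $u_k$, it is zero.

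(ii) Suppose that a regular constraint of degree at most four violates $CQ_{\sigma^*}$. By Proposition 3, $g=p_3+p_4$ with $p_3\ne0$, and $N(A)=\{0\}$. Take a nonzero $\phi\in P_{\sigma^*}(A)^-$.

Assume first that $\phi\in E$. As $\phi\notin N(A)$, there are unit vectors $h_n$ and positive $t_n\to0$ with $t_nh_n\in A$ and $\phi(h_n)\ge\varepsilon>0$. A subsequence converges weak\* to a tangent $h$ with $\phi(h)\ge\varepsilon$, a contradiction.

Assume next that $\phi\notin E$. By (1) and oddness, $p_3\le0$ on $\{\phi<0\}$. A nonzero polynomial vanishes on no nonempty open set, so $p_3<0$ on a dense subset of this half-space. Hence $\{\phi\le0\}\subset T_s(A)$.

Take $e$ with $\phi(e)=1$ and, by (F2), a weak\* null sequence $(w_n)$ with $\phi(w_n)=1$. Since $e-w_n\in T_s(A)$, there are $0<t_n<1/n$ and $h_n$ with $t_nh_n\in A$ and $\|h_n-e+w_n\|<1/n$. Then $e\in T_{\sigma^*}(A)$, again a contradiction. $\square$

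*Remarks.* (i) The derivative $g'(0)=0$ satisfies every continuity hypothesis in [4]. So Theorem 2(i) answers the question left open there for $G=X$ and $\tau_1=\sigma^*$.

(ii) Using the weak\* closed convex hull in place of $P_{\sigma^*}$ does not restore necessity in all dual spaces. If $E=l_\infty$, weak\* convergent sequences in $E'$ converge weakly [10], so $T_{\sigma^*}=T_\sigma$. Take the quartic of Propositions 6(i) and 7. Any two nonzero functionals are related by an automorphism of $X$, so we may arrange that $\phi\in E$. Then $T_{\sigma^*}(A)$ lies in the weak\* closed half-space $\{\phi\le0\}$. This also shows that separability cannot be dropped from Theorem 2(ii).

(iii) We have not classified the weak\* case for $m\ge2$ and $2\le d\le4$.

**6. Tangent cones of three quadratic inequalities.** In $\mathbb R^n$ the tangent cone of a polynomial system is semialgebraic. In infinite dimensions, Douady [6] showed that analytic equations with values in a Banach space can define any compact metric space up to homeomorphism. The next result is in that spirit, but it prescribes the tangent cones and uses only three scalar inequalities.

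THEOREM 3. *Let $X$ be separable, let $Y$ be a closed subspace of infinite codimension, and let $0\in S\subset Y$. There is a system of type $(3,2)$ on $X$ with $T_s(A)=T_s(S)$. If $X'$ is separable, one can also arrange that $T_\sigma(A)=T_\sigma(S)$ and $N(A)=N(S)$.*

*Proof.* By separability, $X$ has a continuous inner product $\langle\cdot,\cdot\rangle$, with associated norm $|\cdot|$. If $0$ is isolated in $S$, use the constraint $|x|^2\le0$. Otherwise put

$$D_k=\{x/\|x\|:\ x\in S,\ 0<\|x\|<1/k\}.$$

Let $F$ be the intersection of the norm closures of the $D_k$, and $F''$ the intersection of their weak\* closures in $X''$. Then $T_s(S)$ is the cone generated by $F\cup\{0\}$. If $X'$ is separable, the unit ball of $X''$ is weak\* compact and metrizable. In that case $T_\sigma(S)$ is generated by $(F''\cap X)\cup\{0\}$, and $N(S)$ consists of the functionals which are nonpositive on $F''$.

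Choose $d_n\in D_n$ so that every point of a countable dense subset of $F$ is a norm cluster point of $(d_n)$. If $X'$ is separable, interlace a corresponding choice for $F''$. The cluster sets of $(d_n)$ are then exactly $F$ and, in the second case, $F''$. It suffices to obtain

$$A=\{0\}\cup\{b_n:n\ge1\},\qquad b_n=t_n(d_n+w_n),\qquad 0<t_n\to0,\quad\|w_n\|\to0.$$

Since $X/Y$ is infinite dimensional, there is a biorthogonal sequence $(w_n,\psi_n)$ with $\psi_n=0$ on $Y$ and $\|w_n\|\le2^{-n}$. Choose $t_n$ so that $\sum t_n\|\psi_n\|<\infty$ and the positive numbers $\lambda_n=|b_n|^2$ are distinct. The functionals $b_n'=\psi_n/t_n$ are biorthogonal to the $b_n$, and $\sum\lambda_n\|b_n'\|<\infty$. Define

$$z(x)=\sum\lambda_nb_n'(x),\qquad \Lambda x=\sum\lambda_nb_n'(x)\,b_n,$$

and

$$\begin{aligned}
q_0(x)&=|x|^2-z(x),\\
q_1(x)&=\langle x,\Lambda x\rangle-\tfrac12\big(z(\Lambda x)+z(x)^2\big),\\
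q_2(x)&=|\Lambda x|^2-z(x)\,z(\Lambda x).
\end{aligned}$$

Since $z(b_n)=\lambda_n$ and $\Lambda b_n=\lambda_nb_n$, these quadratics vanish at $0$ and at each $b_n$. Take

$$g_1=q_0-q_1,\qquad g_2=q_1,\qquad g_3=q_2-q_1.$$

Writing $z=z(x)$, direct expansion gives

$$|\Lambda x-zx|^2=q_2-2zq_1+z^2q_0=z^2g_1+(1-z)^2g_2+g_3.$$

Every feasible $x$ therefore satisfies $\Lambda x=zx$, and so $(\lambda_n-z)b_n'(x)=0$ for all $n$.

If $z=0$, then $|x|^2=g_1(x)+g_2(x)\le0$ and $x=0$. If $z\ne0$, then $b_n'(x)\ne0$ for some $n$. Hence $z=\lambda_n$ and $b_k'(x)=0$ for $k\ne n$. The definition of $z$ gives $b_n'(x)=1$, and $\Lambda x=zx$ gives $x=b_n$. $\square$

*Remark.* In particular every closed cone in $Y$ occurs as $T_s(A)$, for instance a planar cone over a Cantor set. Some restriction on $S$ is needed. If $P_s(A)=X$, then all the derivatives $g_i'(0)$ vanish, and a quadratic system defines a symmetric cone.
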